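\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{abstract}
This paper studies compositional reduced-order abstractions of networks of nonlinear discrete-time control systems with additive Gaussian noise. Each subsystem is Lipschitz, has a known initial state, and admits a quadratic incremental storage function. In the first part, the noise excites the output directions of each subsystem. We construct local abstractions whose outputs \emph{coincide} with the concrete ones over a horizon $T$ with probability at least $1-\delta$, for every interconnection of $N$ subsystems and every output-feedback policy. Neither the network matrix inequality nor the matching conditions of the dissipativity approach of Lavaei, Soudjani and Zamani are needed. The local dimension is $O(\min\{T,\log(NT/\delta)\})$ and is independent of the concrete state dimension, for fixed contraction rate, numbers of inputs and outputs, noise ratio, and normalized range of the input and output signals. This order is optimal among abstractions that satisfy a mild regularity condition. The proof rests on a dimension-free exponential forgetting bound for the output predictor under feedback. In the second part, the Gaussian noise may be degenerate, the inputs are bounded, and the network matrix inequality holds. We then obtain arbitrarily small output error, again without matching conditions and with a dimension independent of the concrete one, but with constants that depend on the accuracy. This covers the slope-restricted systems for which those authors construct abstractions, whose error bound cannot fall below a level set by the noise.
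\end{abstract}

\title[Compositional Abstractions of Logarithmic Dimension]{Compositional Abstractions of Logarithmic Dimension for Networks of Incrementally Dissipative Systems with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Controller synthesis for a network of stochastic systems becomes intractable when the subsystems have many states. A common remedy is to replace each subsystem by a model of lower order, design a controller for the network of these models, and transfer it to the original network with a bound on the error. For this to succeed, a small model must exist for each subsystem, and the local errors must remain small after interconnection.

Lavaei, Soudjani and Zamani \cite{LSZ19} address the second requirement through dissipativity, following the deterministic theory of \cite{ZA18}. Their main result \cite[Theorem 4.2]{LSZ19} combines local storage functions into a simulation function of the network under two conditions. One is a matrix inequality involving the coupling matrix $M$. The other is the matching equation $GMH=\hat G\hat M$. They construct the local abstractions for systems with one slope-restricted nonlinearity, provided that seven further matrix equations can be solved \cite[Theorem 5.2]{LSZ19}. The resulting bound contains a constant $\psi\ge\sum_i\mu_i\mathrm{Tr}(R_i^T\tilde M_iR_i)$, which no choice of abstraction reduces and which typically grows with the concrete dimension. We use the numbering of the arXiv version of \cite{LSZ19}.

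Several parts of this scheme have since been relaxed. Matching is traded for an additional error in \cite{SAZ20}. Small-gain and multi-step dissipativity conditions appear in \cite{LSZ20a,LSZ20b}, and compositional bisimilar abstractions under incremental stability in \cite{SSS26}. Couplings of the concrete and abstract noises are used in \cite{HSA17,LSZ21}, and Kalman filtering is used for linear systems in \cite{ERG23}. Factored abstractions \cite{SAM15,NMSA26} exploit the independence of the noise components, but discretize the state variables instead of eliminating them. Probabilistic tubes \cite{LJC24,LJC25} give a logarithmic dependence on $\delta$, with a radius that grows like the square root of the state dimension. To our knowledge, no earlier result provides arbitrarily accurate abstractions of nonlinear stochastic subsystems whose dimension is bounded independently of the concrete one.

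In this paper, we construct such abstractions for Lipschitz subsystems with additive Gaussian noise, a known initial state, and a quadratic incremental storage function. Our results go beyond \cite{LSZ19} in three respects. First, if the noise excites the output directions, we remove both conditions of \cite[Theorem 4.2]{LSZ19} and the seven equations, and we replace closeness of the outputs by equality (Theorem~\ref{thm:main}). The failure probability decays exponentially in the dimension of the abstraction. The network enters only through $N$ and through a first moment of the input and output signals, and it may be unstable if we stop on leaving a bounded region. Second, the logarithmic dimension that results is optimal among regular abstractions (Theorem~\ref{thm:lower}). Third, for arbitrary Gaussian noise and bounded inputs, the network matrix inequality alone gives arbitrarily small error (Theorem~\ref{thm:dither}). This applies to the systems of \cite[Section 5]{LSZ19} under their Assumption 1.

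The state of our abstraction is a window of past inputs and outputs. This idea is not new. It underlies the finite-window approximations of \cite{KY22,DKY24}, whose error is expressed through filter stability, and the memory-dependent abstractions of \cite{BDL25}. The difficulty is to bound the window length independently of the state dimension. Total variation bounds such as \cite{DFMP09} rely on minorization constants, which typically deteriorate with the dimension. The dimension-free bound of \cite{Whi} requires affine dynamics and log-concave likelihoods, and the infinite-dimensional theory of \cite{TvH14} gives no rate. Theorem~\ref{thm:forget} supplies the estimate that we need. Its proof adapts the restarted coupling of \cite{BFG99}, local bounds for Gibbs measures in the spirit of \cite{Rue76}, the covering argument of \cite{Jan04}, and the control of adaptivity by information as in \cite{RZ16}. The lower bound uses the Hellinger process \cite{KLS86}.

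Theorem 4.2 of \cite{LSZ19} also accepts non-Gaussian noise and non-quadratic storage functions when these are supplied by the user, and we do not treat that generality. Moreover, our results concern the dimension of the abstraction. We do not claim that its transition kernel is cheap to evaluate.

\section{Discrete-Time Stochastic Control Systems}
\subsection{Preliminaries}
We write $\TV(P,Q)=\sup_E|P(E)-Q(E)|$, and $\KL(P\|Q)$ for relative entropy. Two laws can be coupled so that they differ with probability $\TV(P,Q)$. The symbol $\gamma$ denotes the standard Gaussian measure on the variables at hand. We use the following standard facts; see \cite{BLM13}.
\begin{itemize}
\item[(F1)] If $dP/dQ\propto e^{\Phi}$ and $\Phi$ is integrable under $P$ and $Q$, then
\[4\TV(P,Q)^2\le \KL(P\|Q)+\KL(Q\|P)=\EE_P\Phi-\EE_Q\Phi.\]
\item[(F2)] One has $\EE_QX\le\KL(Q\|\gamma)+\log\EE_\gamma e^X$. For $U\geq 0$, the law $Q\propto e^{-U}\gamma$ minimizes $\KL(Q\|\gamma)+\EE_QU$. In particular, it satisfies $\EE_QU\le\EE_\gamma U$, and $Q\le e^{\EE_\gamma U}\gamma$ by Jensen's inequality.
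\item[(F3)] If $g$ is real, $1$-Lipschitz and centered under $\gamma$, then $\EE_\gamma e^{sg}\le e^{s^2/2}$ for all $s\in\R$. Hence $\EE_\gamma g^2\le1$, $\gamma(g>s)\le e^{-s^2/2}$ for $s\geq 0$, and $\EE_\gamma e^{g^2/4}\le\sqrt2$.
\end{itemize}

\subsection{Notation}
The norm $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. Vectors are stacked as $[x_1;x_2]$, and $s_+=\max\{s,0\}$. Time indices are nonnegative integers, and $\zeta_{<u}$ and $\zeta_{[u,v)}$ denote the corresponding parts of a sequence $\zeta$. The largest measure dominated by both $P$ and $Q$ is $P\wedge Q$.

\subsection{Discrete-Time Stochastic Control Systems}
A subsystem has the form
\begin{equation}\label{eq:sys}
\Sigma:\quad x(k+1)=f(x(k),\nu(k),w(k))+R\varsigma(k),\qquad y_1=C_1x,\quad y_2=C_2x.
\end{equation}
Here $x\in\R^n$, the initial state is fixed and known, and the $\varsigma(k)$ are independent standard Gaussian vectors. The signals $\nu$ and $w$ are the external and internal inputs, and $q$ is the sum of their dimensions. The signals $y_1$ and $y_2$ are the external and internal outputs. We put $y=[y_1;y_2]$ and $p=\operatorname{rank}[C_1;C_2]\ge1$. The case of interest is $n\gg p+q$.

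\section{Storage Functions and Finite-Memory Abstractions}
In this section, we state the local assumptions, construct the abstraction of one subsystem, and bound its error over one step.

\begin{assumption}\label{as:storage}
The map $f$ is globally Lipschitz. There are $\tilde M\succ0$, $\rho\in(0,1)$, a matrix $G$ and a symmetric matrix $\bar X$ such that $V(x,x')=(x-x')^T\tilde M(x-x')$ satisfies, for all $x,x',\nu,w,w'$,
\begin{equation}\label{eq:storage}
V\big(f(x,\nu,w),f(x',\nu,w')\big)\le\rho^2V(x,x')+
\begin{bmatrix}G(w-w')\\ C_2(x-x')\end{bmatrix}^T\!\bar X\begin{bmatrix}G(w-w')\\ C_2(x-x')\end{bmatrix}.
\end{equation}
\end{assumption}
No sign condition is imposed on $\bar X$. We change coordinates by $x\mapsto\tilde M^{1/2}x$, so that $\tilde M=I_n$ from now on. In these coordinates, let $\ell$ be a Lipschitz constant of $f$ and let $r\ge\|R\|$. Let the columns of $J$ and $J_\perp$ be orthonormal bases of $(\ker[C_1;C_2])^\perp$ and $\ker[C_1;C_2]$, respectively. Put $\eta=J^Tx\in\R^p$ and $z=J_\perp^Tx$. The vectors $\eta$ and $y$ determine each other. We call $a(k)=[\eta(k);\nu(k);w(k)]$ the \emph{port value} at time $k$.

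\begin{assumption}\label{as:noise}
The noise excites the output directions: $RR^T\succeq\sigma^2JJ^T$ for some $\sigma>0$.
\end{assumption}
This holds, for instance, whenever $RR^T\succ0$. Throughout the paper, $\CC$ and $\cc$ are positive constants that depend only on $\rho$, $p$ and $r/\sigma$. Their values may change from line to line.

Under Assumption~\ref{as:noise}, $R\varsigma(k)$ has the law of $R'\zeta_k+\sigma J\xi_k$. Here $\zeta_k$ and $\xi_k$ are independent standard Gaussian vectors and $R'=(RR^T-\sigma^2JJ^T)^{1/2}$, so that $\|R'\|\le r$. For any sequence $a$ of port values, define recursively from the given $z(0)$
\begin{gather*}
g_k=f\big(J\eta(k)+J_\perp z(k),\nu(k),w(k)\big)+R'\zeta_k,\\
z(k+1)=J_\perp^Tg_k,\qquad H_k(\zeta;a)=\sigma^{-1}J^Tg_k.
\end{gather*}
Thus $H_k$ depends on $\zeta_0,\dots,\zeta_k$ and $a(0),\dots,a(k)$. Write $o_k=\eta(k+1)/\sigma$. Along trajectories of $\Sigma$ one has
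\begin{equation}\label{eq:obs}
o_k=H_k(\zeta;a)+\xi_k.
\end{equation}
The last term in \eqref{eq:storage} vanishes for two states with equal port values. Hence $g_k$ is $\rho$-Lipschitz in $z(k)$, and for $s\le k$,
\begin{equation}\label{eq:lip}
H_k\text{ is }\tfrac r\sigma\rho^{k-s}\text{-Lipschitz in }\zeta_s\text{ and }\tfrac\ell\sigma\rho^{k-s}\text{-Lipschitz in }a(s).
\end{equation}
This is the only consequence of \eqref{eq:storage} used in the proof of Theorem~\ref{thm:main}.

For $t,j\ge0$, define a law on $(\zeta_0,\dots,\zeta_t)$ by
\begin{equation}\label{eq:post}
\pi_t^j(d\zeta;a)\propto\exp\Big(-\frac12\sum_{k=(t-j)_+}^{t-1}\|o_k-H_k(\zeta;a)\|^2\Big)\gamma(d\zeta).
\end{equation}
Let $q_t^j(\cdot\,;a)$ be the law of $H_t(\zeta;a)+\xi$, where $\zeta\sim\pi_t^j$ and $\xi\sim\gamma$ are independent. The exact predictor of $o_t$ is $q_t:=q_t^t(\cdot\,;a)$.

\begin{definition}\label{def:abs}
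Fix $m\ge1$ and a deterministic nominal sequence $a^\circ$, for example $a^\circ\equiv0$. Let $a^{[t]}$ be the sequence $a$ with $a(s)$ replaced by $a^\circ(s)$ for all $s<t-2m$. The abstraction $\widehat\Sigma$ with memory $m$ has the state
\[\hat x(t)=[t;\eta(t);a(t-1);\dots;a(t-2m)],\]
with zero entries at negative times and the same $\eta(0)$ as $\Sigma$. Given the inputs $\nu(t)$ and $w(t)$, it draws $\eta(t+1)/\sigma$ from $\hat q_t:=q_t^m(\cdot\,;a^{[t]})$ and shifts the remaining entries. Its outputs are $\hat y_1=C_1J\eta$ and $\hat y_2=C_2J\eta$.
\end{definition}
Since $\hat q_t$ depends only on $\hat x(t)$, $\nu(t)$ and $w(t)$, the system $\widehat\Sigma$ is a discrete-time stochastic control system in the sense of \cite{LSZ19}. Its dimension is
\begin{equation}\label{eq:dim}
\hat n=2m(p+q)+p+1.
\end{equation}

We call the inputs of $\Sigma$ \emph{causal} if $\nu(k)$ and $w(k)$ are measurable functions of $\eta(0),\dots,\eta(k)$ and of a random element independent of the noise of $\Sigma$. The next theorem is the key estimate of the paper.

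\begin{theorem}\label{thm:forget}
Let Assumptions~\ref{as:storage} and~\ref{as:noise} hold, and let the inputs be causal. If $t\le m$, then $\hat q_t=q_t$. If $t>m$, then with probability at least $1-2e^{-m}$,
\[
\TV(q_t,\hat q_t)\le\CC e^{-\cc m}\big(1+\sqrt{\varrho_t}\big),\qquad
\varrho_t:=\frac\ell\sigma\sum_{s<t-2m}\rho^{t-2m-s}\|a(s)-a^\circ(s)\|.
\]
\end{theorem}
We prove Theorem~\ref{thm:forget} in the Appendix. It needs no upper bound on $r/\sigma$, and its constants do not depend on $n$.

\section{Compositional Abstractions for Interconnected Systems}
We now consider subsystems $\Sigma_1,\dots,\Sigma_N$ with independent noises. Signals without a subsystem index are stacked over the network. The numbers $\rho,p,q,r,\ell$ are now common upper bounds for the subsystems, and $\sigma$ is common to all of them.

\begin{definition}
An \emph{interconnection} is a sequence of measurable maps that determine $w(k)$ from $y_2(0),\dots,y_2(k)$. A \emph{policy} is a sequence of Borel kernels that draw $\nu(k)$ given $y(0),\dots,y(k)$ and the past inputs.
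\end{definition}
The interconnections of \cite{LSZ19} are those of the form $w=My_2$. We give the abstract network the same interconnection as the concrete one. The abstract state is a function of past inputs and outputs. Therefore every state-feedback law for the abstract network is a policy, and it can be applied directly to the concrete network.

\subsection{Compositional Abstractions without Network Conditions}
Let $\tau$ be a stopping time of the output sequence, possibly $\tau=\infty$. Let $\beta$ satisfy, in the concrete closed loop,
\begin{equation}\label{eq:beta}
\EE\big[\|a_i(k)-a_i^\circ(k)\|\,\one_{\{k<\tau\}}\big]\le\beta\qquad\text{for all }i\text{ and all }k<T.
\end{equation}
For example, let the external inputs be bounded, let $w=My_2$, and let $\tau$ be the first time at which $y$ leaves a given bounded set. Then \eqref{eq:beta} holds with a $\beta$ that does not depend on the dynamics or on the policy. The following is the main result of the paper.

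\begin{theorem}\label{thm:main}
Let $\Sigma_1,\dots,\Sigma_N$ satisfy Assumptions~\ref{as:storage} and~\ref{as:noise}, and let $\widehat\Sigma_1,\dots,\widehat\Sigma_N$ be their abstractions with memory $m$. Consider any interconnection, any policy, any $T\ge1$, and any $\tau,\beta$ satisfying \eqref{eq:beta}. Then the concrete and abstract closed loops can be coupled so that
\begin{equation}\label{eq:main}
\PP\big\{y(k)\ne\hat y(k)\text{ for some }k\le\min\{\tau,T\}\big\}\le\delta_m:=\CC NT\Big(1+\sqrt{\ell\beta/\sigma}\Big)e^{-\cc m}.
\end{equation}
The probability is zero if $m\ge T$. In particular, for any $\delta\in(0,1)$, it is at most $\delta$ for abstractions of dimension
\begin{equation}\label{eq:logdim}
\hat n_i\le\CC(p+q)\min\Big\{T,\ \log\frac{NT(2+\ell\beta/\sigma)}{\delta}\Big\}.
\end{equation}
The constants depend only on $\rho$, $p$ and $r/\sigma$.
\end{theorem}
The proof is given in the Appendix.

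\begin{remark}
The coupling serves only to state the guarantee. The controller stores the measured port values and evaluates the abstract policy on them. It runs no filter and does not need to know the noise.
\end{remark}

\subsection{Subsystems with Arbitrary Gaussian Noise}
Now let $w=My_2$. Put $G=\mathsf{diag}(G_1,\dots,G_N)$. For weights $\mu_i>0$, let $\bar X_{cmp}$ be the $2\times2$ block matrix whose block $(j,l)$ is $\mathsf{diag}(\mu_1\bar X_1^{jl},\dots,\mu_N\bar X_N^{jl})$, where the $\bar X_i^{jl}$ are the blocks of $\bar X_i$ in \eqref{eq:storage}. The first condition of \cite[Theorem 4.2]{LSZ19} is
\begin{equation}\label{eq:lmi}
\begin{bmatrix}GM\\ I\end{bmatrix}^T\bar X_{cmp}\begin{bmatrix}GM\\ I\end{bmatrix}\preceq0.
\end{equation}
We normalize the weights so that $\max_i\mu_i=1$. Condition \eqref{eq:lmi} gives a value of $\beta$ that is independent of the horizon and of the state dimensions.

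\begin{lemma}\label{lem:beta}
Let Assumption~\ref{as:storage} and \eqref{eq:lmi} hold, and let $\|\nu_i\|\le\bar\nu$, with $\nu_i=0$ admissible. Let $a_i^\circ(k)$ be the mean of $a_i(k)$ in the network with $\nu\equiv0$. Then, for every policy, \eqref{eq:beta} holds with $\tau=\infty$ and
\begin{equation}\label{eq:betaval}
\beta=\bar\nu+\big(1+N\|M\,\mathsf{diag}(C_{2i}J_i)\|\big)\frac{\ell\bar\nu\sqrt N+r\sqrt p}{(1-\rho)\sqrt{\min_i\mu_i}}.
\end{equation}
\end{lemma}

To dispense with Assumption~\ref{as:noise}, choose any $\sigma>0$. Let $\widetilde\Sigma_i$ be $\Sigma_i$ with the additional independent noise $\sigma J_i\xi_i(k)$, where $\xi_i(k)$ is standard Gaussian. It satisfies both assumptions, with $r+\sigma$ in place of $r$. Let $\widehat\Sigma_i$ be the abstraction of $\widetilde\Sigma_i$, with the nominal sequence that Lemma~\ref{lem:beta} gives for the network of the $\widetilde\Sigma_i$.

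\begin{theorem}\label{thm:dither}
Let the hypotheses of Lemma~\ref{lem:beta} hold, with arbitrary matrices $R_i$. Let $\sigma>0$, $\delta\in(0,1)$ and $T\geq1$. Every policy for the abstract network can be refined to a randomized dynamic state feedback for the concrete network such that, under a suitable coupling,
\[
\PP\Big\{\max_{k\le T}\|y_1(k)-\hat y_1(k)\|>\frac{\chi\sigma}{1-\rho}\Big(\sqrt{Np}+\sqrt{2\log(T/\delta)}\Big)\Big\}\le\delta+\delta_m.
\]
Here $\chi=\max_i\|C_{1i}\|/\sqrt{\mu_i}$, and $\delta_m$ is given by \eqref{eq:main} and \eqref{eq:betaval} with $r+\sigma$ in place of $r$.
\end{theorem}
Lemma~\ref{lem:beta} and Theorem~\ref{thm:dither} are proved in the Appendix.

\begin{remark}
Choosing first $\sigma$ and then $m$ makes both the error and the failure probability arbitrarily small, with $\hat n_i$ independent of $n_i$. For fixed $\sigma$, the dimension is logarithmic as in \eqref{eq:logdim}. Its constant depends on $r/\sigma$, and hence on the accuracy required. The refined controller simulates a full-order copy of each subsystem, whereas synthesis involves only the abstractions.
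\end{remark}

\subsection{Optimality of the Dimension}
All uncountable Borel spaces are isomorphic, so a lower bound on the dimension needs some regularity. In the following definition, $v=[\nu;w]$, and dependence on time is free of charge.

\begin{definition}\label{def:reg}
An abstraction of dimension $\hat n$ is \emph{$(\Lambda,\Theta)$-regular} if it has a fixed initial state in $\R^{\hat n}$, draws $\eta(k+1)$ from a kernel $\hat q_k(\cdot\,|\,\hat x(k),v(k))$, and updates its state by $\hat x(k+1)=\Gamma_k(\hat x(k),v(k),\eta(k+1))$, where:
\begin{itemize}
\item[(i)] $\Gamma_k$ is $\Lambda$-Lipschitz in $\hat x$;
\item[(ii)] $\|\hat x(k)\|\le\Theta(1+b)$ whenever $\eta(0),\dots,\eta(k)$ and $v(0),\dots,v(k-1)$ have norm at most $b$;
\item[(iii)] $\TV\big(\hat q_k(\cdot|\hat x,v),\hat q_k(\cdot|\hat x',v)\big)^2\le\Theta(1+\|\hat x\|+\|\hat x'\|)\|\hat x-\hat x'\|$.
\end{itemize}
\end{definition}

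\begin{theorem}\label{thm:lower}
Fix $\rho\in(0,1)$ and $\Lambda,\mathsf A\ge1$. There are $c_*,S_0>0$ with the following property. Let $T\ge2$, $\delta\in(0,1/4]$ and $S:=NT/\delta\ge S_0$. Then there is a linear subsystem with a scalar input in $[-1,1]$ that satisfies Assumptions~\ref{as:storage} and~\ref{as:noise} with $p=r=\sigma=\ell=1$ and $\bar X=0$, and for which the following holds.

Suppose that $N$ uncoupled copies of it have $(\Lambda,S^{\mathsf A})$-regular abstractions of dimension at most $\hat n$. Suppose also that, for every input sequence, the laws of the concrete and abstract network outputs on $[0,T]$ are within $\delta$ in total variation. Then
\[\hat n\ge c_*\min\{T,\log S\}.\]
For this subsystem, the abstractions of Theorem~\ref{thm:main} are $(1,S)$-regular and attain this order.
\end{theorem}
The proof is given in the Appendix.

\section{Systems with Slope Restrictions on the Nonlinearity}
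The subsystems in \cite[Section 5]{LSZ19} have the dynamics
\[x(k+1)=Ax(k)+E\varphi(Fx(k))+B\nu(k)+Dw(k)+R\varsigma(k),\]
where the scalar function $\varphi$ has slopes in $[0,b]$. Put $\bar A=A+BK$ and $\bar E=BL_1+E$. Assumption 1 of that paper requires $D=ZG$ and a matrix inequality whose leading $3\times3$ block is
\begin{equation}\label{eq:srclmi}
\begin{bmatrix}\bar A&Z&\bar E\end{bmatrix}^T\tilde M\begin{bmatrix}\bar A&Z&\bar E\end{bmatrix}\preceq
\begin{bmatrix}\hat\kappa\tilde M+C_2^T\bar X^{22}C_2&C_2^T\bar X^{21}&-F^T\\ \bar X^{12}C_2&\bar X^{11}&0\\ -F&0&2/b\end{bmatrix},
\end{equation}
with $\hat\kappa\in(0,1)$ and $\tilde M\succ0$.

Apply the local feedback $Kx+L_1\varphi(Fx)+\nu$, which gives $f=\bar Ax+\bar E\varphi(Fx)+B\nu+Dw$. Evaluate \eqref{eq:srclmi} at $[x-x';G(w-w');s]$, where $s=\varphi(Fx)-\varphi(Fx')$. The result is \eqref{eq:storage} with $\rho^2=\hat\kappa$ and with the extra term $-2s(F(x-x')-s/b)$ on the right. This term is nonpositive by the slope restriction. The inequality also shows that $f$ is Lipschitz in $(x,w)$, and $f$ is affine in $\nu$. We have proved the following.

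\begin{corollary}
After this feedback, every subsystem satisfying \cite[Assumption 1]{LSZ19} satisfies Assumption~\ref{as:storage}. Hence Theorem~\ref{thm:main} applies if Assumption~\ref{as:noise} holds. Theorem~\ref{thm:dither} applies for every $R$ if \eqref{eq:lmi} holds and the new inputs are bounded. Neither the seven equations of \cite[Theorem 5.2]{LSZ19} nor $GMH=\hat G\hat M$ is required.
\end{corollary}

\section{Probability of Satisfaction for Temporal Properties}
In \cite[Section 6]{LSZ19}, an scLTL specification is tightened by $\varepsilon$ before it is imposed on the abstraction. Under Assumption~\ref{as:noise}, this is unnecessary, and the guarantee works in both directions.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:beta} holds for all policies. Let $\phi$ be a measurable property of the outputs up to time $\min\{\tau,T\}$. Then every policy satisfies
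\[|\PP(y\vDash\phi)-\PP(\hat y\vDash\phi)|\le\delta_m.\]
A policy that is optimal for the abstract network is within $2\delta_m$ of the best output-feedback policy for the concrete network.
\end{corollary}
Indeed, the two trajectories satisfy the same such properties on the event that they agree. The second claim follows by applying the first to the two policies being compared. The corollary covers bounded-horizon scLTL formulas that include staying in a safe set, with $\tau$ the exit time from that set.

\section{Case Study}
We modify the example of \cite{LSZ19} so that each of $n\ge6$ agents has its own nonlinearity and its own noise. Let
\[x(k+1)=(I_n-g\mathcal L)x(k)+\varphi(x(k))+u(k)+s\,\varsigma(k),\qquad g=0.9/(n-1),\]
where $\mathcal L$ is the Laplacian of the complete graph and $0<s\le1$. The components $\varphi_j(x_j)$ of $\varphi$ are arbitrary $\frac12$-Lipschitz functions. Divide the agents into $N$ groups of sizes $n_i\ge2$, and put $e_i=\one_{n_i}/\sqrt{n_i}$. Group $i$ receives a broadcast input $u_i=e_i\nu_i$ whose entries lie in $[-4,4]$. Its external output is the state of its first agent, and $y_{2i}=e_i^Tx_i$. Then
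\[f_i=(1-gn)x_i+\varphi(x_i)+e_i(\nu_i+w_i),\qquad w_i=g\sum_j\sqrt{n_in_j}\,y_{2j}.\]
Since $|1-gn|\le0.1$, Assumption~\ref{as:storage} holds with $\tilde M_i=I$, $G_i=1$, $\rho^2=0.72$, $\bar X_i=\mathsf{diag}(2,0)$ and $\ell=2$. Assumption~\ref{as:noise} holds with $r=\sigma=s$, and $p=q=2$.

For $\varphi_j=\frac12\sin$, the Jacobian of the network at the origin has the eigenvalue $3/2$. By \eqref{eq:contr} below, \eqref{eq:lmi} then fails for every choice of storage functions in Assumption~\ref{as:storage}. Theorem~\ref{thm:main} still applies. Let $\tau$ be the first time at which an external output or a group average leaves $[-14,14]$, and take $a^\circ\equiv0$. Then $\beta=O(\sqrt n)$. Each group therefore has an abstraction of dimension $O(\log(nT/(s\delta)))$, with an absolute constant, and the outputs are exact up to time $\min\{\tau,T\}$ with probability at least $1-\delta$. This is an asymptotic statement, and we claim no reduction at a particular value of $n$.

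\section{Discussion}
We showed that Gaussian noise in the output directions can take the place of the network conditions in dissipativity-based abstraction. A local quadratic storage function, whatever its supply rate, then yields an abstraction that reproduces the outputs exactly with high probability. Its dimension is logarithmic, and this order is optimal among regular abstractions. Without such noise, the network matrix inequality suffices for arbitrary accuracy under bounded inputs. The results are useful when the subsystems have few inputs and outputs. Our constants are far from optimized, and their best dependence on $p$ and $r/\sigma$ remains open. So does the efficient evaluation of the abstract kernel.

\begin{thebibliography}{NMSA26}
\bibitem[BDL25]{BDL25} A.~Banse, G.~Delimpaltadakis, L.~Laurenti, M.~Mazo~Jr., and R.~M.~Jungers. Memory-dependent abstractions of stochastic systems through the lens of transfer operators. arXiv:2502.04240, 2025.
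\bibitem[BFG99]{BFG99} X.~Bressaud, R.~Fern\'andez, and A.~Galves. Decay of correlations for non H\"olderian dynamics. A coupling approach. \emph{Electronic Journal of Probability}, 4, 1999.
\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[DFMP09]{DFMP09} R.~Douc, G.~Fort, E.~Moulines, and P.~Priouret. Forgetting the initial distribution for hidden Markov models. \emph{Stochastic Processes and their Applications}, 119, 2009.
\bibitem[DKY24]{DKY24} Y.~E.~Demirci, A.~D.~Kara, and S.~Y\"uksel. Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning. arXiv:2409.04351, 2024.
\bibitem[ERG23]{ERG23} M.~H.~W.~Engelaar, L.~Romao, Y.~Gao, M.~Lazar, A.~Abate, and S.~Haesaert. Model reduction of linear stochastic systems with preservation of sc-LTL specifications. Preprint, 2023.
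\bibitem[HSA17]{HSA17} S.~Haesaert, S.~Soudjani, and A.~Abate. Verification of general Markov decision processes by approximate similarity relations and policy refinement. \emph{SIAM Journal on Control and Optimization}, 55, 2017.
\bibitem[Jan04]{Jan04} S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 24, 2004.
\bibitem[KLS86]{KLS86} Yu.~M.~Kabanov, R.~Sh.~Liptser, and A.~N.~Shiryaev. On the variation distance for probability measures defined on a filtered space. \emph{Probability Theory and Related Fields}, 71, 1986.
\bibitem[KY22]{KY22} A.~D.~Kara and S.~Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem[LJC24]{LJC24} Z.~Liu, S.~Jafarpour, and Y.~Chen. Probabilistic reachability of discrete-time nonlinear stochastic systems. arXiv:2409.09334, 2024.
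\bibitem[LJC25]{LJC25} Z.~Liu, S.~Jafarpour, and Y.~Chen. Safety verification of nonlinear stochastic systems via probabilistic tube. arXiv:2503.03328, 2025.
\bibitem[LSZ19]{LSZ19} A.~Lavaei, S.~Soudjani, and M.~Zamani. Compositional construction of infinite abstractions for networks of stochastic control systems. \emph{Automatica}, 107, 2019. arXiv:1801.10505.
\bibitem[LSZ20a]{LSZ20a} A.~Lavaei, S.~Soudjani, and M.~Zamani. Compositional (in)finite abstractions for large-scale interconnected stochastic systems. \emph{IEEE Transactions on Automatic Control}, 65, 2020.
\bibitem[LSZ20b]{LSZ20b} A.~Lavaei, S.~Soudjani, and M.~Zamani. Compositional abstraction of large-scale stochastic systems: A relaxed dissipativity approach. \emph{Nonlinear Analysis: Hybrid Systems}, 36, 2020.
\bibitem[LSZ21]{LSZ21} A.~Lavaei, S.~Soudjani, and M.~Zamani. Compositional abstraction-based synthesis of general MDPs via approximate probabilistic relations. \emph{Nonlinear Analysis: Hybrid Systems}, 39, 2021.
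\bibitem[NMSA26]{NMSA26} M.~Nazeri, F.~B.~Mathiesen, S.~Soudjani, and A.~Abate. Data-driven factored abstractions of stochastic systems. arXiv:2611.24663, 2026.
\bibitem[Rue76]{Rue76} D.~Ruelle. Probability estimates for continuous spin systems. \emph{Communications in Mathematical Physics}, 50, 1976.
\bibitem[RZ16]{RZ16} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.
\bibitem[SAM15]{SAM15} S.~Soudjani, A.~Abate, and R.~Majumdar. Dynamic Bayesian networks as formal abstractions of structured stochastic processes. In \emph{CONCUR}, 2015.
\bibitem[SAZ20]{SAZ20} S.~W.~Smith, M.~Arcak, and M.~Zamani. Approximate abstractions of control systems with an application to aggregation. \emph{Automatica}, 119, 2020.
\bibitem[SSS26]{SSS26} S.~Saharsh, B.~A.~Sadek, A.~Swikir, P.~Jagtap, and A.~Saoud. Compositional approximately bisimilar abstractions of stochastic interconnected systems. arXiv:2610.34895, 2026.
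\bibitem[TvH14]{TvH14} X.~T.~Tong and R.~van Handel. Conditional ergodicity in infinite dimension. \emph{Annals of Probability}, 42, 2014.
\bibitem[Whi17]{Whi} N.~Whiteley. Dimension-free Wasserstein contraction of nonlinear filters. arXiv:1708.01582, 2017.
\bibitem[ZA18]{ZA18} M.~Zamani and M.~Arcak. Compositional abstraction for networks of control systems: A dissipativity approach. \emph{IEEE Transactions on Control of Network Systems}, 5, 2018.
\end{thebibliography}

\section{Appendix}
We first treat a single subsystem. Put $\theta=\sqrt\rho$ and $L=\max\{1,r/\sigma\}$. For a fixed sequence $a$ and $0\le s\le k$, define
\begin{gather*}
d_k=o_k-\EE_\gamma H_k,\qquad D_{s,k}=\EE_\gamma[H_k\,|\,\zeta_{\ge s}]-\EE_\gamma[H_k\,|\,\zeta_{>s}],\\
X_{s,k}=\frac{\|D_{s,k}\|^2}{4pL^2\rho^{2(k-s)}}.
\end{gather*}
Then $o_k-H_k=d_k-\sum_{s\le k}D_{s,k}$, and $D_{s,k}$ depends only on $\zeta_s,\dots,\zeta_k$. As a function of $\zeta_s$, it is centered and $L\rho^{k-s}$-Lipschitz, by \eqref{eq:lip}. Apply (F3) to each of its coordinates and use the convexity of the exponential. For all values of the other variables, we obtain
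\begin{equation}\label{eq:mgf}
\int e^{X_{s,k}}\,\gamma(d\zeta_s)\le e.
\end{equation}
By the Cauchy--Schwarz inequality, for every $I\subseteq[0,k]$,
\begin{equation}\label{eq:cs}
\Big\|\sum_{s\in I}D_{s,k}\Big\|^2\le\CC\sum_{s\in I}\rho^{k-s}X_{s,k}.
\end{equation}
In particular, $\EE_\gamma\|o_k-H_k\|^2\le\|d_k\|^2+\CC$.

\begin{lemma}\label{lem:holder}
Let $(\mathcal F_k)$ be a filtration. Let $Z_{s,k}$, $s\le k$, be finitely many random variables such that $Z_{s,k}$ is $\mathcal F_{k+1}$-measurable and $\EE[e^{Z_{s,k}}|\mathcal F_s]\le1$. Suppose $0\le c_{s,k}\le\omega_{k-s}$, where $\omega_j>0$ and $\sum_{j\ge0}(j+1)\omega_j\le1$. Then $\EE\exp\sum c_{s,k}Z_{s,k}\le1$.
\end{lemma}
\begin{proof}
For $0\le i\le j$, let $S_{j,i}$ be the sum of $(c_{s,s+j}/\omega_j)Z_{s,s+j}$ over $s\equiv i \pmod{j+1}$. The intervals $[s,s+j]$ in this sum are disjoint. Successive conditioning and Jensen's inequality give $\EE e^{S_{j,i}}\le1$. The full sum is $\sum_{j,i}\omega_jS_{j,i}$, and the claim follows from convexity.
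\end{proof}

The next lemma controls the residuals $d_k$ in closed loop, where the sequence $a$ depends on the noise.

\begin{lemma}\label{lem:resid}
There is a constant $\CC_0$, depending only on $\rho,p,r/\sigma$, such that for all causal inputs and all $1\le j\le t$,
\[\PP\Big\{\sum_{k=t-j}^{t-1}\|d_k\|^2>\CC_0j\Big\}\le e^{-j}.\]
\end{lemma}
\begin{proof}
Condition on the independent random element in the definition of causal inputs. Since $o_k=d_k+\EE_\gamma H_k(\cdot\,;a)$, induction shows that $a(0),\dots,a(k)$ are functions of $d_0,\dots,d_{k-1}$. Let $\mathcal F_k$ be generated by $(\zeta_s,d_s)_{s<k}$, and let $\upsilon\ge1$.

By \eqref{eq:obs}, given $\mathcal F_u$ and $\zeta_u$, the vector $d_u$ is Gaussian with identity covariance. Its density relative to $N(0,\upsilon^2I_p)$ is therefore at most $\exp(p\log\upsilon+\|d_u\|^2/(2\upsilon^2))$. Put
\[Z_{s,k}=X_{s,k}-1-\sum_{u=s}^{k-1}\Big(p\log\upsilon+\frac{\|d_u\|^2}{2\upsilon^2}\Big).\]
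Then $\EE[e^{Z_{s,k}}|\mathcal F_s]$ is at most the expectation of $e^{X_{s,k}-1}$ under the law in which $\zeta_s,\dots,\zeta_k\sim\gamma$ and $d_s,\dots,d_{k-1}\sim N(0,\upsilon^2I_p)$ are all independent. Under that law, $a$ is independent of $\zeta_s$. So this expectation is at most $1$, by \eqref{eq:mgf}.

From $d_k=\xi_k+\sum_sD_{s,k}$ and \eqref{eq:cs}, we get
\[\|d_k\|^2\le2\|\xi_k\|^2+\CC_1\sum_{s\le k}\rho^{k-s}Z_{s,k}+\CC(1+\log\upsilon)+\frac{\CC}{\upsilon^2}\sum_{u<k}\rho^{k-u}\|d_u\|^2,\]
with constants that do not depend on $\upsilon$. Let $v_k=\theta^{(t-j-k)_+}$ and $S=\sum_{k<t}v_k\|d_k\|^2$. We have $\sum_{k<t}v_k\le\CC j$, and $v_k\le\theta^{u-k}v_u$ for $k>u$. Multiply the inequality by $v_k$ and sum over $k<t$. The last term contributes at most $\CC\upsilon^{-2}S$. Fix $\upsilon$ so that this is at most $S/2$. Then
\[S\le\CC j+4\sum_{k<t}v_k\|\xi_k\|^2+2\CC_1\sum_{s\le k<t}v_k\rho^{k-s}Z_{s,k}.\]
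Lemma~\ref{lem:holder} and the Cauchy--Schwarz inequality give $\EE e^{\cc S}\le e^{\CC j}$ for small $\cc$. Markov's inequality finishes the proof.
\end{proof}

The next lemma bounds the entropy of a posterior near the start of its window. The bound does not depend on the length of the window.

\begin{lemma}\label{lem:entropy}
There is $\lambda\in[\rho^{1/4},1)$, depending only on $\rho,p,r/\sigma$, with the following property. For $u\le k<t$, let $o_k\in\R^p$, and let $H_k$ be any function of $\zeta_u,\dots,\zeta_k$ that is $L\rho^{k-s}$-Lipschitz in each $\zeta_s$. Put $d_k=o_k-\EE_\gamma H_k$, $U=\frac12\sum_{k=u}^{t-1}\|o_k-H_k\|^2$ and $Q\propto e^{-U}\gamma$. Then the marginal of $Q$ on $\zeta_u,\dots,\zeta_k$ satisfies
\[\KL(Q_{[u,k]}\|\gamma)\le\CC\lambda^{-(k-u)}\sum_{s=u}^{t-1}\lambda^{s-u}(1+\|d_s\|^2).\]
\end{lemma}
\begin{proof}
We may take $u=0$ and use the decomposition introduced above. Let
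\[\alpha_s=\EE_Q\,\KL\big(Q(d\zeta_s|\zeta_{>s})\,\|\,\gamma\big),\qquad 0\le s<t.\]
These numbers are finite because $Q$ has a bounded density. By (F2) and \eqref{eq:mgf}, $\EE_QX_{s,k}\le1+\alpha_s$. All sums over $s$ and $k$ below are restricted to $[0,t)$.

For $j\ge1$, let $\tilde Q$ be the product of $\gamma$ on $\zeta_{<j}$ and the marginal of $Q$ on $\zeta_{\ge j}$. By the chain rule and (F2),
\[\sum_{s<j}\alpha_s=\KL(Q\|\gamma)-\KL(\tilde Q\|\gamma)\le\EE_{\tilde Q}U-\EE_QU.\]
A term of $U$ with $k<j$ contributes at most $\CC(1+\|d_k\|^2)$ to the right side.

For $k\ge j$, write $o_k-H_k=W-\Delta$, where $W=d_k-\sum_{s=j}^kD_{s,k}$ and $\Delta=\sum_{s<j}D_{s,k}$. The vector $W$ has the same law under $Q$ and $\tilde Q$, and $\EE_{\tilde Q}[\Delta|\zeta_{\ge j}]=0$. The contribution of this term is therefore at most
\[\tfrac12\EE_{\tilde Q}\|\Delta\|^2+\EE_Q\langle W,\Delta\rangle\le\CC\rho^{k-j}+\theta^{k-j}\EE_Q\|W\|^2+\theta^{j-k}\EE_Q\|\Delta\|^2.\]
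By \eqref{eq:cs},
\[\EE_Q\|W\|^2\le2\|d_k\|^2+\CC\sum_{s=j}^k\rho^{k-s}(1+\alpha_s),\qquad\EE_Q\|\Delta\|^2\le\CC\sum_{s<j}\rho^{k-s}(1+\alpha_s).\]
Summing over $k$, we obtain
\[\sum_{s<j}\alpha_s\le\CC\sum_{s<j}(1+\|d_s\|^2)+\CC\sum_s\theta^{|s-j|}(1+\|d_s\|^2+\alpha_s).\]
Multiply by $\lambda^j$ and sum over all $j\ge1$. For $\lambda\ge\sqrt\theta$ we have $\sum_j\lambda^j\theta^{|s-j|}\le\CC\lambda^s$, uniformly in $\lambda$. Hence, with $\CC_2$ independent of $\lambda$,
\[\frac\lambda{1-\lambda}\sum_s\lambda^s\alpha_s\le\frac{\CC}{1-\lambda}\sum_s\lambda^s(1+\|d_s\|^2)+\CC_2\sum_s\lambda^s\alpha_s.\]
Fix $\lambda$ with $\lambda/(1-\lambda)\ge2\CC_2$ and absorb the last term. Finally, the chain rule and convexity give
\[\KL(Q_{[0,k]}\|\gamma)\le\sum_{s\le k}\alpha_s\le\lambda^{-k}\sum_s\lambda^s\alpha_s.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:couple}
Fix a sequence $a$ and integers $1\le j<t$ with $\sum_{k=t-j-1}^{t-1}\|d_k\|^2\le\CC_0(j+1)$. Then $\TV(q_t^j,q_t^{j+1})\le\CC e^{-\cc j}$.
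\end{lemma}
\begin{proof}
Write $\pi=\pi_t^j$, $\pi'=\pi_t^{j+1}$ and $I=[t-j,t)$. By (F2),
\begin{equation}\label{eq:dom}
\pi\le e^{\CC j}\gamma,\qquad\pi'\le e^{\CC j}\gamma.
\end{equation}
For $u\in I$, the two measures have the same conditional law of $\zeta_{[u,t)}$ given $\zeta_{<u}$, namely
\[P_u(\cdot\,|\zeta_{<u})\propto\exp\Big(-\frac12\sum_{k=u}^{t-1}\|o_k-H_k\|^2\Big)\gamma.\]
For $k\ge u$, put $\Delta_{u,k}=\sum_{s<u}D_{s,k}$ and $H_k^u=H_k-\Delta_{u,k}=\EE_\gamma[H_k|\zeta_{\ge u}]$. Define $P_u^\circ$ like $P_u$, with $H_k^u$ in place of $H_k$. This law does not depend on $\zeta_{<u}$, and
\[\frac{dP_u}{dP_u^\circ}\propto\exp\sum_{k=u}^{t-1}\phi_k,\qquad\phi_k=\langle o_k-H_k^u,\Delta_{u,k}\rangle-\tfrac12\|\Delta_{u,k}\|^2.\]

\emph{Step 1: the influence of the past.} For $s<u\le k$, let $Y_{u;s,k}=\log\EE_\gamma[e^{X_{s,k}}|\zeta_{<u}]\ge0$. Define
\[b_u(\zeta_{<u})=\sum_{k=u}^{t-1}\lambda^{k-u}\Big(1+\|d_k\|^2+\sum_{s<u}\rho^{u-s}Y_{u;s,k}\Big).\]
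Fix $\zeta_{<u}$, and let $Q$ be either $P_u(\cdot|\zeta_{<u})$ or $P_u^\circ$. Lemma~\ref{lem:entropy} applies to both. For $P_u^\circ$, its residuals are the $d_k$. For $P_u$, they are $d_k-\EE_\gamma[\Delta_{u,k}|\zeta_{<u}]$. By \eqref{eq:cs} and Jensen's inequality, the squared norm of the latter is at most $2\|d_k\|^2+\CC\sum_{s<u}\rho^{u-s}Y_{u;s,k}$. In both cases,
\[\KL(Q_{[u,k]}\|\gamma)\le\CC\lambda^{-(k-u)}b_u.\]
By (F2), $\EE_QX_{s,k}$ is at most this entropy plus $Y_{u;s,k}$ if $s<u$, and at most this entropy plus $1$ if $s\ge u$. Thus \eqref{eq:cs} gives
\[\EE_Q\|\Delta_{u,k}\|^2\le\CC(\rho/\lambda)^{k-u}b_u,\qquad\EE_Q\|o_k-H_k^u\|^2\le\CC\lambda^{-(k-u)}b_u.\]
Since $\lambda\ge\rho^{1/4}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:phi}
\EE_Q|\phi_k|\le\CC\rho^{(k-u)/4}b_u.
\end{equation}

\emph{Step 2: most times are good.} For $u\in I$ and $s<u$, put
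\[Z_{s,u-1}=(1-\lambda)\sum_{k=u}^{t-1}\lambda^{k-u}(Y_{u;s,k}-1).\]
This is a function of $\zeta_{<u}$. By \eqref{eq:mgf} and convexity, $\EE_\gamma[e^{Z_{s,u-1}}|\zeta_{<s}]\le1$. The hypothesis on the $d_k$ gives
\[\sum_{u\in I}b_u\le\CC j+\frac1{1-\lambda}\sum_{u\in I}\sum_{s<u}\rho^{u-s}Z_{s,u-1}.\]
By Lemma~\ref{lem:holder}, $\EE_\gamma\exp(\cc\sum_{u\in I}b_u)\le e^{\CC j}$. In view of \eqref{eq:dom}, there is a constant $\CC_3$ such that $\sum_{u\in I}b_u\le\CC_3j$ with probability at least $1-e^{-j}$, under each of $\pi$ and $\pi'$. Call $u$ \emph{good} for $\zeta$ if $b_u(\zeta_{<u})\le16\CC_3$. With that probability, at most $j/16$ times in $I$ are not good.

\emph{Step 3: one attempt at coupling.} Suppose that $u$ is good for two pasts $\zeta_{<u}$ and $\zeta'_{<u}$. Let $P$ and $P'$ be the corresponding laws $P_u$, and write $P^\circ=P_u^\circ$. By (F1) and \eqref{eq:phi}, $\KL(P^\circ\|P)\le\CC$ and $\KL(P^\circ\|P')\le\CC$. For any $h\geq1$, the same bounds hold for the marginals $P_h,P_h',P_h^\circ$ on the first $\min\{h,t-u\}$ coordinates. Now
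\[\EE_{P^\circ}\big(\log dP_h^\circ/dP_h\big)_+\le\KL(P_h^\circ\|P_h)+1.\]
By Markov's inequality, $dP_h/dP_h^\circ\ge e^{-\CC}$ on a set of $P_h^\circ$-measure at least $3/4$. The same is true of $P'_h$. Hence $P_h\wedge P'_h\wedge P^\circ_h$ has mass at least a constant $c_0>0$ that does not depend on $h$.

An \emph{attempt} first generates these coordinates for both copies. With probability equal to the mass of $P_h\wedge P'_h\wedge P_h^\circ$, it draws a common value from this measure, normalized. Otherwise it draws the two values from the normalized remainders of $P_h$ and $P'_h$, and it \emph{fails}. As long as it has not failed, it then generates $\zeta_v$ and $\zeta'_v$ for $v=u+h,\dots,t-1$, one at a time. It does so in the same way, using the conditional laws of $\zeta_v$ under $P$, $P'$ and $P^\circ$ given the common block $\zeta_{[u,v)}$. The attempt \emph{succeeds} if it never fails.

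Let $\varpi_v$ be the subprobability law of the common block on the event of no failure before $v$. By induction, $\varpi_v$ is dominated by the marginal of each of $P$, $P'$ and $P^\circ$. Given that block, the conditional laws of $\zeta_{[v,t)}$ under $P$ and $P^\circ$ have a density ratio proportional to $\exp\sum_{k\ge v}\phi_k$. By (F1), the square of their total variation distance is at most
\[\sum_{k\ge v}\Big(\EE_P\big[|\phi_k|\,\big|\,\zeta_{[u,v)}\big]+\EE_{P^\circ}\big[|\phi_k|\,\big|\,\zeta_{[u,v)}\big]\Big).\]
The analogous bound holds for $P'$. The conditional probability of failure at $v$ is at most the sum of the two distances. Integrate against $\varpi_v$, and use the Cauchy--Schwarz inequality and \eqref{eq:phi}. The probability of failure at $v$ is then at most $\CC\rho^{(v-u)/8}$.

Fix a constant $h$ such that these bounds sum to at most $c_0/2$ over $v\ge u+h$. An attempt then fails with probability at most $1-c_0/2$. The number $\mathsf t$ of coordinates that it generates satisfies $\PP(\text{failure},\,\mathsf t=i)\le\CC\rho^{i/8}$. Consequently, for small $\cc$,
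\begin{equation}\label{eq:attempt}
\EE\big[e^{\cc\mathsf t}\one_{\{\text{failure}\}}\big]\le1-c_0/4.
\end{equation}

\emph{Step 4: repeated attempts.} Draw $\zeta_{<t-j}$ and $\zeta'_{<t-j}$ independently from the marginals of $\pi$ and $\pi'$. Proceed through $I$ as follows. If no attempt is in progress and the current time is good for both copies, start an attempt. If no attempt is in progress and the time is not good for both, take an \emph{idle} step: draw one coordinate of each copy independently from its conditional law. At the end, let $\zeta_t=\zeta'_t\sim\gamma$ be independent of the rest. At every stage, each copy is extended according to its own conditional law. Hence $\zeta\sim\pi$ and $\zeta'\sim\pi'$.

By Step 2, there are at most $j/8$ idle steps, except with probability $2e^{-j}$. By \eqref{eq:attempt}, the total length $\mathsf t_{\rm tot}$ of the failed attempts satisfies
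\[\EE e^{\cc\mathsf t_{\rm tot}}\le\sum_{i\ge0}(1-c_0/4)^i\le\CC.\]
So $\mathsf t_{\rm tot}\le j/4$, except with probability $\CC e^{-\cc j}$. All other times in $I$ belong to one successful attempt, which lasts until $t$. With $u=\lceil t-j/2\rceil$, we therefore have $\zeta_{\ge u}=\zeta'_{\ge u}$, except with probability $\CC e^{-\cc j}$.

On this event, $H_t(\zeta)-H_t(\zeta')=\Delta_{u,t}(\zeta)-\Delta_{u,t}(\zeta')$. By \eqref{eq:dom}, (F2) and \eqref{eq:cs}, the second moment of $\Delta_{u,t}$ is at most $\CC j\rho^{j/2}$ under both $\pi$ and $\pi'$. Since $\TV(N(b,I),N(b',I))\le\|b-b'\|$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:pert}
For $1\le s\le m$, let $g_s,g'_s,H,H'$ be vector-valued functions of $\zeta$. Suppose that $\|g_s-g'_s\|\le\epsilon$ and $\|H-H'\|\le\epsilon$ everywhere, and that $\EE_\gamma\sum_s\|g_s\|^2\le m\bar g^2$. Let $q$ be the law of $H(\zeta)+\xi$, where $\zeta\sim\pi\propto\exp(-\frac12\sum_s\|g_s\|^2)\gamma$ and $\xi\sim\gamma$ are independent. Define $\pi'$ and $q'$ in the same way from $g'_s$ and $H'$. Then $\TV(q,q')^2\le3m\epsilon(\bar g+\epsilon)$.
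\end{lemma}
\begin{proof}
By (F2) and the Cauchy--Schwarz inequality, $\EE_\pi\sum_s\|g_s\|\le m\bar g$ and $\EE_{\pi'}\sum_s\|g'_s\|\le m(\bar g+\epsilon)$. The function $\Phi=\frac12\sum_s(\|g'_s\|^2-\|g_s\|^2)$ satisfies $|\Phi|\le\sum_s(\epsilon\|g_s\|+\epsilon^2/2)$, and the same bound holds with $g'_s$. Thus (F1) gives $\TV(\pi,\pi')^2\le m\epsilon(\bar g+\epsilon)/2$. Finally, $\TV(q,q')\le\TV(\pi,\pi')+\epsilon$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:forget})}
The case $t\le m$ follows from the definitions. Let $t>m$. By Lemma~\ref{lem:resid}, with probability at least $1-2e^{-m}$,
\[\sum_{k=t-j}^{t-1}\|d_k\|^2\le\CC_0j\qquad\text{for all }m\le j\le t.\]
On this event, Lemma~\ref{lem:couple} gives
\[\TV\big(q_t,q_t^m(\cdot\,;a)\big)\le\sum_{j=m}^{t-1}\CC e^{-\cc j}\le\CC e^{-\cc m}.\]
Now replace $a$ by $a^{[t]}$. This leaves $o_k$ unchanged for $k\ge t-m$. By \eqref{eq:lip}, it changes $H_k$ by at most $\epsilon=\rho^m\varrho_t$ for $t-m\le k\le t$. Lemma~\ref{lem:pert} applies to the functions $o_k-H_k$ with $\bar g\le\CC$. If $\epsilon\le1$, it gives
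\[\TV\big(q_t^m(\cdot\,;a),\hat q_t\big)\le\CC\sqrt{m\epsilon}.\]
If $\epsilon>1$, this bound is trivial. Adding the two estimates proves the theorem.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:main})}
Fix $i$. The other subsystems and the policy are affected by $\Sigma_i$ only through $\eta_i$. By induction on time, the inputs of $\Sigma_i$ are causal. The independent random element consists of the other noises and the randomization of the policy. Hence Theorem~\ref{thm:forget} applies to each subsystem in closed loop.

Consider the joint law of the noises $\zeta_i$ and the port history of the network up to time $t$. By \eqref{eq:obs}, its only factors that involve these noises are their Gaussian priors and the likelihoods $\exp(-\frac12\|o_{i,k}-H_{i,k}\|^2)$ for $k<t$. By Bayes' formula, given that history, the $\zeta_i$ are independent with laws $\pi_{i,t}^t$. The conditional law of $(o_{i,t})_i$ is therefore $\bigotimes_iq_{i,t}$. In the abstract network, it is $\bigotimes_i\hat q_{i,t}$.

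Couple the two port processes as follows. While their histories agree, use the same inputs and couple the next outputs maximally. After a disagreement, continue independently. The probability in \eqref{eq:main} is then at most
\[\sum_{t<T}\sum_{i=1}^N\EE\big[\TV(q_{i,t},\hat q_{i,t})\one_{\{t<\tau\}}\big],\]
where the expectation refers to the concrete closed loop. All terms vanish if $m\ge T$. In general, \eqref{eq:beta} gives $\EE[\varrho_{i,t}\one_{\{t<\tau\}}]\le\CC\ell\beta/\sigma$. Theorem~\ref{thm:forget} and Jensen's inequality now yield \eqref{eq:main}. Solving for $m$ and using \eqref{eq:dim} yields \eqref{eq:logdim}.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lem:beta})}
Let $\mathcal F(x,\nu)$ be the stack of the $f_i$ with $w=My_2$, and put $\|x\|_\mu^2=\sum_i\mu_i\|x_i\|^2$. Multiply \eqref{eq:storage} by $\mu_i$ and sum over $i$. As in \cite{LSZ19}, the supply terms add up to the quadratic form of \eqref{eq:lmi} evaluated at $y_2-y'_2$. Hence
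\begin{equation}\label{eq:contr}
\|\mathcal F(x,\nu)-\mathcal F(x',\nu)\|_\mu\le\rho\|x-x'\|_\mu.
\end{equation}
Let $x^0$ be the trajectory with $\nu\equiv0$ and the same noise. By \eqref{eq:contr},
\[\|x(k)-x^0(k)\|_\mu\le\frac{\ell\bar\nu\sqrt N}{1-\rho}.\]
Also by \eqref{eq:contr}, $\eta_i^0(k)$ is a Lipschitz function of the whole noise sequence, with constant $r/((1-\rho)\sqrt{\mu_i})$. Applying (F3) to its coordinates, we obtain
\[\EE\|\eta_i(k)-\EE\eta_i^0(k)\|\le\frac{\ell\bar\nu\sqrt N+r\sqrt p}{(1-\rho)\sqrt{\mu_i}}.\]
Since $w=M\,\mathsf{diag}(C_{2i}J_i)\eta$, the triangle inequality gives \eqref{eq:betaval}.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:dither})}
The controller keeps a state $\tilde x$ with $\tilde x(0)=x(0)$. It applies the abstract policy to the outputs of $\tilde x$, and it sends the resulting input $\nu(k)$ to the concrete network. After measuring $x(k+1)$, it draws a fresh $\xi(k)$ and sets
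\[\tilde x(k+1)=\mathcal F(\tilde x(k),\nu(k))+\big(x(k+1)-\mathcal F(x(k),\nu(k))\big)+\sigma\,\mathsf{diag}(J_i)\xi(k).\]
The term in parentheses is the concrete noise. Thus $\tilde x$ is a closed-loop trajectory of the network of the $\widetilde\Sigma_i$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:beta}, it can be coupled with the abstract closed loop so that $\tilde y=\hat y$ on $[0,T]$, except with probability $\delta_m$.

By \eqref{eq:contr},
\[\|x(k)-\tilde x(k)\|_\mu\le\sigma\sum_{s<k}\rho^{k-1-s}\|\xi(s)\|.\]
By (F3) and a union bound, $\|\xi(s)\|\le\sqrt{Np}+\sqrt{2\log(T/\delta)}$ for all $s<T$, except with probability $\delta$. Finally, $\|y_1-\tilde y_1\|\le\chi\|x-\tilde x\|_\mu$.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{thm:lower})}
We take $S_0$ large in terms of $\rho$, $\Lambda$ and $\mathsf A$. Put
\[h=\Big\lfloor\min\Big\{\frac T2,\frac{\log S}{16\log(1/\rho)}\Big\}\Big\rfloor\ge1.\]
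The subsystem starts at zero, has the output $\eta$, and evolves by
\begin{gather*}
z_1(k+1)=\nu(k),\qquad z_{j+1}(k+1)=\rho z_j(k)\quad(1\le j<h),\\
\eta(k+1)=\rho z_h(k)+\xi_k.
\end{gather*}
It satisfies the stated assumptions, and $\eta(k+1)=\rho^h\nu(k-h)+\xi_k$ for $k\ge h$.

Draw all inputs independently and uniformly from $[-1,1]$. Let $\mathsf P$ and $\hat{\mathsf P}$ be the concrete and abstract laws of the inputs and outputs. Then $\TV(\mathsf P,\hat{\mathsf P})\le\delta$. Let $e_{i,k}$ be the total variation distance between the two conditional laws of $\eta_i(k+1)$, evaluated along the history.

\emph{Step 1: the one-step errors are small.} Let $Z$ be the density of the absolutely continuous part of $\hat{\mathsf P}$ with respect to $\mathsf P$. Two laws at distance $e_{i,k}$ have Hellinger affinity at most $(1-e_{i,k}^2)^{1/2}\le\exp(-e_{i,k}^2/2)$. Successive conditioning therefore gives
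\[\EE_{\mathsf P}\Big[\sqrt Z\exp\Big(\tfrac12\sum e_{i,k}^2\Big)\Big]\le1.\]
Also, $\EE_{\mathsf P}\sqrt Z\ge\EE_{\mathsf P}\min\{1,Z\}\ge1-\delta$. Hence $\EE_{\mathsf P}[\min\{1,Z\}\sum e_{i,k}^2]\le2\delta$, and
\begin{equation}\label{eq:hell}
\mathsf P\Big\{\sum e_{i,k}^2>8\delta\Big\}\le\frac14+\delta\le\frac12.
\end{equation}

\emph{Step 2: a small abstraction is rarely accurate.} Consider the time blocks $I=[bh,(b+1)h)$ with $1\le b<\lfloor T/h\rfloor$. There are at least $T/(3h)$ of them. Call $(i,I)$ \emph{accurate} if $e_{i,k}\le S^{-1/4}$ for all $k\in I$. Fix such a pair and drop the index $i$.

Except with probability $1/16$, we have $|\eta(k)|\le S$ for all $k\le T$. On this event, (ii) gives $\|\hat x(k)\|\le2S^{\mathsf A+1}$. Replace $\hat x(bh)$ by the nearest point of an $S^{-\mathsf A_1}$-net of this ball, and propagate that point through $I$ with the actual inputs and outputs. By (i) and (iii), the resulting kernels $\hat q'_k$ satisfy
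\[\TV(\hat q_k,\hat q'_k)^2\le6S^{2\mathsf A+1}\Lambda^hS^{-\mathsf A_1}\le S^{-1/2}\]
for a suitable constant $\mathsf A_1=\mathsf A_1(\rho,\Lambda,\mathsf A)$. The net can be chosen with at most $S^{\mathsf A_2\hat n}$ points, where $\mathsf A_2$ depends on the same parameters.

For a fixed net point, the $\hat q'_k$ are determined by $(\nu(k),\eta(k+1))_{k\in I}$. Accuracy requires
\[\TV\big(N(\rho^h\nu(k-h),1),\hat q'_k\big)\le2S^{-1/4}\qquad\text{for all }k\in I.\]
Two unit-variance normal laws whose means differ by $s\le2$ are at distance at least $s/3$. So this requirement confines each $\nu(k-h)$ to an interval of length $12S^{-1/4}\rho^{-h}\le12S^{-3/16}$.

The inputs on $I$ are independent of $(\nu(k-h),\eta(k+1))_{k\in I}$. The joint density of the latter is at most $\prod_{k\in I}\frac12g(\eta(k+1))$, where $g(y)=\sup_{|s|\le1}(2\pi)^{-1/2}e^{-(y-s)^2/2}$ and $\int g<2$. For a fixed net point, the requirement therefore has probability at most $(12S^{-3/16})^h\le S^{-h/8}$. A union bound over the net gives
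\[\mathsf P\{(i,I)\text{ is accurate}\}\le\frac1{16}+S^{\mathsf A_2\hat n-h/8}.\]

\emph{Step 3: conclusion.} Suppose that $\hat n\le h/(16\mathsf A_2)$. Then the last bound is at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the pairs are not accurate. On that event,
\[\sum e_{i,k}^2\ge\frac{NT}{6h}S^{-1/2}=\frac{\delta\sqrt S}{6h}>8\delta,\]
which contradicts \eqref{eq:hell}. Hence $\hat n>h/(16\mathsf A_2)\ge c_*\min\{T,\log S\}$.

It remains to check the last assertion. Take $a^\circ\equiv0$ and $\tau=\infty$. Then $\beta\le3$, so Theorem~\ref{thm:main} applies with $m\le\CC\min\{T,\log S\}$. Omit the clock from the state. The update is a shift, so (i) holds with $\Lambda=1$, and (ii) holds with $\Theta=\CC m$. Since $H_k$ vanishes at $a\equiv0$ and $\zeta=0$, \eqref{eq:lip} allows us to apply Lemma~\ref{lem:pert} with $\bar g=\CC(1+\|\hat x\|)$ and $\epsilon=\CC\|\hat x-\hat x'\|$. This gives (iii) with $\Theta=\CC m$, and $\CC m\le S$ for $S\geq S_0$.
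\end{proof}

\end{document}
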